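\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Finite-Storage Prophets in Stationary Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary buys items from Poisson streams of sellers, stores at most
\(C\) units of each item, and allocates them to Poisson streams of buyers with
XOS valuations. Cohen showed that an online policy with direct control of
allocations obtains a \(C/(C+1)\) fraction of the long-run gains from trade of
a prophet with unlimited storage, and that this is tight. We ask how much of
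the loss remains when the prophet can store only \(D\) units of each item.

For one item and fixed \(D\), the loss is exponentially small in \(C\). For many
items, we construct markets in which every online policy loses a \(1/(7C)\)
fraction even against a prophet with one slot per item. For general \(D\), the
worst-case loss is at least \((1-1/D)/(2C+1)\), and for equal capacities it lies
between \(1/(2C+5)\) and \(1/(C+1)\). We also give an allocation policy, not
necessarily efficient, that loses at most \((1+O(\sqrt{D/\log C}))/(2C)\) in
every XOS market. The worst-case loss is therefore \((1+o(1))/(2C)\) when
\(D\to\infty\) and \(D=o(\log C)\), half of its value against unlimited storage.
\end{abstract}

\section{Introduction}

An intermediary with limited storage misses some trades because it is out of
stock and others because it has no room. Cohen~\cite{Cohen} measures this loss
in a stationary market. Sellers offer single items, and buyers have
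\emph{XOS} valuations, that is, maxima of nonnegative additive functions. With
\(C\) slots per item, sampling an optimal flow of trades loses at most a
\(1/(C+1)\) fraction of the gains from trade, and no online policy has a better
guarantee.

The benchmark in that result has two advantages: it sees the future, and its
storage is unlimited. Cohen's tight example uses only the second. On that
example a prophet with \(C\) slots earns no more than an online policy, and the
best guarantee against a prophet with the same capacity is left
undetermined~\cite[Section~4]{Cohen}. We give the prophet \(D\) slots per item
and study how far the guarantee can then be improved.

\paragraph*{Two sources of fluctuation.}
Under flow sampling, the stock of an item performs a random walk. Half of its
variance comes from sellers and half from buyers, and each half costs about
\(1/(2C)\). A prophet with little storage can be nearly optimal only if the
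market is flexible enough to absorb both fluctuations. The question is whether
an online policy can use the same flexibility.

For supply, it can. Sellers of different items arrive independently, so a
policy can observe the recent supply and later imitate the prophet's response
to it. For demand, it sometimes cannot. A prophet may choose bundles for
successive buyers that fit together perfectly, although no buyer's options
help to correct the choices already made. The first half of the loss can thus
be removed when \(C\) is much larger than \(D\), while the second half remains.

\subsection{Our contributions}

Let \(\loss(C,D)\) be the supremum, over XOS markets, of the fraction of the
\(D\)-slot prophet's gain that the best \(C\)-slot online policy loses. Both
choose allocations directly, so our lower bound also applies to all posted-price
policies.

\begin{theorem}[Informal lower bound]
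For all \(C,D\ge1\),
\[
\loss(C,D)\ge\max\left\{\frac1{7C},\ \frac{1-1/D}{2C+1}\right\},
\qquad
\loss(C,C)\ge\frac1{2C+5}.
\]
In the markets that prove these bounds, the \(D\)-slot prophet comes
arbitrarily close to the unlimited-storage optimum.
\end{theorem}

A loss of order \(1/C\) is therefore unavoidable against every prophet, however
small its storage. No single-item example can show this: for one item the loss
is \(O(De^{-C/(8D)})\) (Proposition~\ref{prop:one}).

\begin{theorem}[Informal matching guarantee]For all \(C\ge2\) and \(D\ge1\),
\[
\loss(C,D)\le\frac{1+O(\sqrt{D/\log C})}{2C}.
\]
Hence \(\loss(C,D)=(1+o(1))/(2C)\) when \(D\to\infty\) and \(D=o(\log C)\).
\end{theorem}

The guarantee is uniform over the number of items, the arrival rates, the
costs, and the values. It improves on \(1/(C+1)\) when \(D\) is at most a small
constant times \(\log C\). We do not claim an efficient or a posted-price
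implementation. For \(D=C\), our bounds leave a factor of \(2+o(1)\) in the loss.

\subsection{Related work}

\paragraph*{Stationary prophets.}
Kessel, Shameli, Saberi, and Wajc~\cite{KSSW} introduced the stationary prophet
problem with perishable supply and identified a \(C/(C+1)\) barrier relative to
unbounded inventory. Our model, flow relaxation, and baseline policy are those
of Cohen~\cite{Cohen}. As in that paper, we split bundle values among items
with supporting clauses, following Feldman, Gravin, and Lucier~\cite{FGL}.

\paragraph*{Trading models.}
Correa et al.~\cite{CCDHOS} and Aggarwal et al.~\cite{AGWZ} compare a trader of
one good with a prophet of the same capacity over a finite horizon. For
identically distributed offers and initial stock \(B_0\), the latter find a loss
of order \(1/\sqrt{B_0}\), up to a logarithm. Our objective is a long-run
average, and our lower bound comes from the interaction between items.

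\paragraph*{XOS prophet inequalities.}
Chawla et al.~\cite{CDHW} study one-shot XOS auctions with many copies of each
item. Esfandiari and Hajiaghayi~\cite[Section~9]{EH} prove a \(1-1/e\) barrier
for identically distributed XOS buyers. Each of their buyers accepts some
members of a family of independent partitions, and only the prophet can find a
partition common to all buyers. We borrow this device. We add groups of
interchangeable items, which let a prophet with one slot absorb Poisson supply,
and a potential function that bounds online policies of every capacity.
Our guarantee uses Bonami's hypercontractive inequality~\cite{Bonami,ODonnell}
and the classical method of squaring a queue recursion~\cite{Kingman}.

\subsection{Organization}

Section~\ref{sec:model} gives the model and the single-item comparison.
Section~\ref{sec:lower} constructs the hard markets, and
Section~\ref{sec:upper} proves the guarantee. Section~\ref{sec:open} compares
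the benchmarks and lists open questions.

\section{Finite-storage benchmarks}
\label{sec:model}

\subsection{Model and flow relaxation}

There are \(m\) items and finitely many agent types, which arrive in independent
Poisson streams. A seller of type \((j,r)\) has rate \(\lambda_{jr}\) and offers
one unit of item \(j\) at cost \(a_{jr}\ge0\). A buyer of type \(k\) has rate
\(\gamma_k\) and an XOS valuation \(v_k\) on sets of items. For each \(k\) and
\(S\), fix a \emph{supporting clause} \(w\ge0\), so that
\(v_k(S)=\sum_{j\in S}w_j\) and \(v_k(T)\ge\sum_{j\in T}w_j\) for every \(T\).

A policy starts empty, decides which offers to accept, and gives each buyer a
set of items in stock. Its gain is the liminf of expected buyer value minus
seller cost per unit time. Let \(\ON_C\) be the supremum gain of randomized
online policies that know the market and hold at most \(C\) units of each item.
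Let \(\OFF_D\) be the supremum for clairvoyant policies that hold at most \(D\).
Then \(\loss(C,D):=\sup(1-\ON_C/\OFF_D)\), over markets with \(\OFF_D>0\).

The flow relaxation \(\LP\) maximizes
\(\sum_{k,S}y_{kS}v_k(S)-\sum_{j,r}z_{jr}a_{jr}\) subject to
\[
\sum_Sy_{kS}=\gamma_k,\qquad
\sum_k\sum_{S\ni j}y_{kS}=\sum_rz_{jr},\qquad
y\ge0,\qquad 0\le z_{jr}\le\lambda_{jr},
\]
where \(S\) may be empty. Cohen~\cite[Proposition~3.6 and Appendix~A]{Cohen}
proves
\begin{equation}
\OFF_D\le\LP,\qquad \ON_C\ge\frac{C}{C+1}\LP.
\label{eq:baseline}
\end{equation}

\paragraph*{Dual prices.}
Fix an optimal flow \((y^*,z^*)\) and optimal dual prices \(p_j\) for the item
constraints, and write \(p(S)=\sum_{j\in S}p_j\). Randomly split each seller
stream into \emph{regular} sellers, of rate \(z^*_{jr}\), and \emph{spare}
sellers. By complementary slackness, regular sellers have cost at most
\(p_j\), spare sellers have cost at least \(p_j\), and each bundle used by
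\(y^*\) maximizes \(v_k(S)-p(S)\). On such a bundle the supporting clause has
\(w_j\ge p_j\), since otherwise dropping \(j\) would increase utility. Define
\[
x_j:=\sum_rz^*_{jr},\qquad
U_j:=\sum_k\sum_{S\ni j}y^*_{kS}(w_j-p_j),\qquad
L_j:=\sum_rz^*_{jr}(p_j-a_{jr}).
\]
These are nonnegative, and \(\LP=\sum_j(U_j+L_j)\). Put \(U:=\sum_jU_j\).
With bounded storage, purchases and sales have the same long-run rate. We may
therefore compute gain as buyer utility plus seller surplus at the prices \(p\).

\subsection{One item}

The following simple bound serves as a point of comparison.

\begin{proposition}[Single-item comparison]
\label{prop:one}
For one item, \(\ON_C\ge(1-O(De^{-C/(8D)}))\OFF_D\).
\end{proposition}

\begin{proof}
Take a limit point of the trade rates of optimal finite-horizon \(D\)-slot
schedules that end empty. Its value is at least \(\OFF_D\). Say that agent type
\(i\), of rate \(\lambda_i\), trades with frequency \(\alpha_i\), and that each
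side trades at total rate \(x>0\). Put
\(s=\sum_i\lambda_i\alpha_i(1-\alpha_i)\), summing over both sides.

Mark each arrival independently with probability \(\alpha_i\). Units whose
seller and buyer are both marked are traded at rate at least \(x-s\). They form
a \(D\)-slot schedule for two Poisson streams of rate \(x\). Accepting every
feasible trade maximizes the number of sales and gives rate \(xD/(D+1)\).
Thus \(s\ge x/(2D)\).

While stock is below \(C/2\), accept sellers with probability
\(\alpha_i+\alpha_i(1-\alpha_i)\) and buyers with probability
\(\alpha_i-\alpha_i(1-\alpha_i)\). Otherwise reverse the signs. The drift toward
the middle is \(s\) and both rates are at most \(2x\), so each boundary has
stationary probability \(O(\zeta)\), where \(\zeta=e^{-C/(8D)}\). The mean drift
is zero, so each of the two modes has probability \(1/2\pm O(D\zeta)\). Type
\(i\) therefore trades at rate \(\lambda_i\alpha_i(1\pm O(D\zeta))\). At the dual
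price, the prophet's positive utilities and surpluses total at most \(\LP\).
Their absolute values thus total at most \(2\LP\), which is at most
\(4\ON_1\le4\OFF_D\) by~\eqref{eq:baseline}.
\end{proof}

\section{A lower bound for XOS markets}
\label{sec:lower}

Consider one item with \(D\) slots and unit-rate supply, from which one unit, if
available, is removed at each integer time. Its stock after a removal follows
the irreducible aperiodic chain
\begin{equation}
X'=(\min\{X+P,D\}-1)^+,\qquad P\sim\mathrm{Poisson}(1).
\label{eq:chain}
\end{equation}
In steady state, let \(b:=\Pr[X+P\ge1]\).

\begin{lemma}[Periodic demand]
\label{lem:b}
We have \(\E(X+P-D)^+=1-b\) and \(b\ge\max\{1-1/e,\,1-1/(2D)\}\).
\end{lemma}

\begin{proof}
Put \(E=\one\{X+P=0\}\) and \(F=(X+P-D)^+\), so that \(X+P-1=X'-E+F\).
Taking means gives \(\E F=\E E=1-b\). We also have \(X'E=EF=0\) and
\(X'F=(D-1)F\). Second moments then give
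\[
1=\E E^2+\E F^2+2(D-1)\E F\ge2D(1-b).
\]
Finally, \(b\ge\Pr[P\ge1]=1-1/e\).
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
For all \(C,D\ge1\) and \(\varepsilon>0\), there is an XOS market whose \(m\)
items all have free unit-rate supply and in which
\[
\LP\le m,\qquad
\OFF_D\ge(1-\varepsilon)m,\qquad
\ON_C\le\left(1-\frac{b^2}{2C+b}+\varepsilon\right)m.
\]
Consequently, \(\loss(C,D)\ge b^2/(2C+b)\).
\end{theorem}

The last expression increases with \(b\). Substituting \(b=1-1/e\) gives more
than \(1/(7C)\), and substituting \(b=1-1/(2D)\) gives at least
\((1-1/D)/(2C+1)\). For \(D=C\ge2\), the second substitution gives at least
\(1/(2C+5)\), because \(8C^2-16C+5\ge0\). The first covers \(D=C=1\).

\subsection{The market}

Let \(q,n,s\) be large integers. For each \(c\in[n]^s\) there is a
\emph{cluster} \(M_c\) of \(q\) items, so \(m=qn^s\). Each item has sellers of
cost zero and rate one. There are two groups of buyers.
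\begin{itemize}
\item \emph{Retail buyers} of cluster \(c\) have rate \((1-b)q\) and valuation
\(\min\{|S\cap M_c|,1\}\).
\item \emph{Wholesale buyers} have total rate \(n\). Each has a random list
\(I\subseteq[s]\) that contains every index independently with probability
\(n^{-3}\). Its valuation is
\[
v_I(S)=\max_{i\in I,\ r\in[n]}\ \sum_{c:\,c_i=r}\min\{|S\cap M_c|,\,bq\},
\]
and is zero if \(I\) is empty.
\end{itemize}
Each truncated cardinality is submodular and hence XOS. Sums and maxima
preserve XOS. Every unit is worth at most one, so \(\LP\le m\).

\subsection{Online policies}

\begin{lemma}[Online bound]
\label{lem:online}
In this market, \(\ON_C\le(1-b^2/(2C+b)+1/n)\,m\).
\end{lemma}

\begin{proof}
Let \(z_c\in[0,C]\) be the total stock of cluster \(c\) divided by \(q\). Put
\(\widehat C=C+b/2\) and
\[
\phi(u):=\frac{C-u}{\widehat C},\qquad
\Phi:=q\sum_c\int_0^{z_c}\phi(u)\,du.
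\]
The function \(\phi\) is decreasing and lies in \([0,1]\) on \([0,C]\). Call the
value of an action plus its change in \(\Phi\) its \emph{score}. A seller in
cluster \(c\) has score at most \(\phi(z_c)\). A retail buyer has score at most
\(1-\phi(z_c)\).

Suppose a wholesale buyer receives \(yq\) units from cluster \(c\), where
\(y\le\min\{b,z_c\}\). If the cluster is counted in the maximum defining
\(v_I\), it contributes
\[
q\int_{z_c-y}^{z_c}(1-\phi(u))\,du
=\frac{q\,y\,(z_c+(b-y)/2)}{\widehat C}
\le\frac{q\,b\,z_c}{\widehat C}.
\]
Further units, and units from uncounted clusters, cannot increase the score.
Let \(\bar z\) be the average of \(z_c\), and let \(\bar z_{ir}\) be its average
over \(\{c:c_i=r\}\). The buyer's score is at most
\((m/n)(b/\widehat C)\max_{i\in I,r}\bar z_{ir}\).

The coordinates of a uniform \(c\) are independent, so Bessel's inequality gives
\(\sum_{i,r}(\bar z_{ir}-\bar z)^2\le nC^2\). The arriving list is independent
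of the current stock. Hence
\[
\E_I\max_{i\in I,r}\bar z_{ir}
\le\bar z+\Bigl(\E_I\sum_{i\in I,r}(\bar z_{ir}-\bar z)^2\Bigr)^{1/2}
\le\bar z+\frac Cn.
\]
Since \(\phi\) is affine, in every state the expected score per unit time is at
most
\[
m\left(\phi(\bar z)+(1-b)(1-\phi(\bar z))+\frac{b\bar z}{\widehat C}
+\frac1n\right)
=m\left(1-\frac{b^2}{2C+b}+\frac1n\right).
\]
The potential is bounded, so the same bound holds for long-run gain.
\end{proof}

\subsection{The prophet}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:online}, it suffices to describe a good prophet for some
\(n\ge1/\varepsilon\).

\paragraph*{Wholesale visits.}
Divide the wholesale buyers into \emph{epochs} of \(Rn\) consecutive arrivals.
An epoch is \emph{good} if all its lists share an index \(i\). The prophet picks
such an index, or \(i=1\) if there is none. The \(\ell\)th buyer of the epoch
\emph{visits} the clusters with \(c_i\equiv\ell\pmod n\) and receives one unit of
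each of their stocked items.

A \emph{period} of a cluster runs from one visit to the next, with the first
period starting at time zero. Suppose an item begins a period with
\(X\le D-1\) units and has \(P\) sellers during it. The prophet designates a
uniformly random set of \((X+P-D)^+\) of these sellers as \emph{surplus}. It buys
from all the others, which respects the capacity.

\paragraph*{Reselling the surplus.}
Cut the period into \(1/\delta\) equal pieces. In each piece, consider the
surplus sellers who are the only seller of their item in that piece. If the
item has a free slot, try to match the seller to a later retail buyer in the
piece. If the item is full, try to match the seller to an earlier retail buyer
in the piece. That buyer is served from stock, and the seller then restores the
stock. Reject all unmatched surplus sellers. These trades respect the capacity,
even for \(D=1\), and do not change the stock at the end of any piece.

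\paragraph*{Value of a period.}
Condition on the wholesale arrivals and lists. The stocks of the items in a
cluster, observed at visits, are then independent and identically distributed.
Consider a period of length \(\tau\le2\), so that \(P\sim\mathrm{Poisson}(\tau)\).
By symmetry, each piece has \(\delta\,\E(X+P-D)^+\) surplus sellers per item in
expectation. Only \(O(\delta^2)\) of them share the piece with another seller of
their item.

Given the arrival counts and the designations, the remaining surplus sellers
and the retail buyers arrive at independent uniform times in the piece. Two
sets of \(N\) such points can be matched, with a prescribed set always coming
first, except for \(o(N)\) points in expectation. This follows from the
Glivenko--Cantelli theorem. Apply it to each of the two kinds of sellers, after
dividing the retail buyers between them at random. By the law of large numbers,
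a period inside a good epoch has expected value per item at least
\begin{equation}
\min\{b,\Pr[X+P\ge1]\}+\min\{(1-b)\tau,\ \E(X+P-D)^+\}-O(\delta)-o(1).
\label{eq:period}
\end{equation}
Here \(o(1)\) vanishes as \(q\to\infty\), uniformly in \(\tau\le2\) and in the law
of \(X\). The two minima are continuous in \(\tau\) and in that law. By
Lemma~\ref{lem:b}, they sum to one when \(\tau=1\) and the law is stationary
for~\eqref{eq:chain}.

\paragraph*{Choice of parameters.}
Choose \(\delta\) and then \(q\) to make the errors in~\eqref{eq:period} small.
Next choose \(R\) so large that, from any initial law, the chain~\eqref{eq:chain}
is close to stationary in almost all of \(R\) steps. Each cluster has \(R-1\)
periods inside an epoch, and their lengths have mean one and variance \(1/n\).
For large \(n\), all of these lengths are close to one with high probability.
Finally, choose \(s\) so that the probability \(1-(1-n^{-3Rn})^s\) of a good
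epoch is close to one.

An epoch then has expected value at least \((1-\varepsilon)Rm\), whatever the
preceding wholesale arrivals. Epochs of the wholesale process are independent
and have mean length \(R\). The renewal--reward theorem gives
\(\OFF_D\ge(1-\varepsilon)m\).
\end{proof}

\section{A matching guarantee for XOS markets}
\label{sec:upper}

\begin{theorem}[Cancelling supply fluctuations]
\label{thm:upper}
There is an absolute constant \(c\) such that, for all \(C\ge2\) and \(D\ge1\),
every XOS market satisfies
\[
\ON_C\ge\left(1-\frac{1+c\sqrt{D/\log C}}{2C}\right)\OFF_D.
\]
\end{theorem}

The policy serves most buyers by sampling \(y^*\). A small fraction instead
imitate the prophet's response to a hypothetical supply that is correlated with
the recent real supply. This cancels most of the sellers' variance.

There are two difficulties. Items may trade at very different speeds, so
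correcting one item can disturb another. We limit this effect by making
corrections only on a sparse set of time scales. The imitated requests may also
come in bursts, with their value concentrated in rare events. We serve them
from small side stores and control the bursts by hypercontractivity.

\subsection{The prophet's response to supply}

By~\eqref{eq:baseline}, we may assume \(D\le\varepsilon_0\log C\) for a small
absolute constant \(\varepsilon_0\). In particular, \(C\) is large. All implicit
constants below are absolute. Set
\[
\eta=C^{-1/8},\qquad B=\lceil\sqrt C\,\rceil,\qquad
G=\lfloor\tfrac14\log_2C\rfloor,\qquad A=\sqrt{G/D},\qquad K=A/\eta^2\le B.
\]

\paragraph*{Time scales.}
A \emph{scale} is a number \(h=2^i\) with \(i\in\mathbb Z\). Fix a residue class
modulo \(G\), and call \(2^i\) \emph{active} if \(i\) lies in it. For each item in
\(J:=\{j:x_j>0\}\), let \(h_j\) be the smallest active scale with \(x_jh_j\ge D\).
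Then \(x_jh_j\le DC^{1/4}\). Define
\[
\chi_j:=\sum_{\text{active }h\ge h_j}\frac{D^2}{x_jh}
+\sum_{\text{active }h<h_j}\sqrt{Dx_jh}.
\]
Each term equals \(\min\{D^2/(x_jh),\sqrt{Dx_jh}\}\), and these minima sum to at
most \(6D\) over all scales. By averaging, we can choose the residue class so that
\begin{equation}
\sum_{j\in J}(U_j+L_j)\chi_j\le\frac{6D}{G}\LP=\frac{6}{A^2}\LP.
\label{eq:offset}
\end{equation}

\paragraph*{Supply signs.}
Let \(Q\sim\mathrm{Poisson}(x_jh_j)\). Let \(\sigma_j=\pm1\) record whether \(Q\)
is above or below its median, with ties randomized so that \(\sigma_j\) is
uniform. Then \(\E[Q\mid\sigma_j]=x_jh_j+\sigma_j\beta_j\), where
\(\beta_j=\E|Q-\operatorname{median}Q|\). A centered Poisson variable \(Y\) of
variance at least one has \(\E Y^4\le4(\E Y^2)^2\). H\"older's inequality and
\(\beta_j\ge\frac12\E|Q-\E Q|\) therefore give the first bound in
\begin{equation}
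\tfrac14\sqrt{x_jh_j}\le\beta_j\le x_jh_j,
\label{eq:beta}
\end{equation}
and \(Q\ge0\) gives the second. For a function of a uniform
\(\sigma\in\{\pm1\}^J\), let \(\E_h\) denote conditional expectation given the
signs \(\sigma_j\) with \(h_j\ge h\).

The \emph{source} of a unit is the type of its seller, together with the label
regular or spare. A \emph{labelled bundle} specifies a source for each of its
items.

\begin{lemma}[Response flows]
\label{lem:response}
There are nonnegative allocation rates \(y_{kS}(\sigma)\) for labelled bundles
and nonnegative rejection rates \(\rho_{jr}(\sigma)\) for regular sellers with
the following properties.
\begin{enumerate}
\item[(a)] \(\sum_Sy_{kS}(\sigma)=\gamma_k\) and \(\rho_{jr}(\sigma)\le2z^*_{jr}\).
\item[(b)] For \(j\in J\), let \(f_j(\sigma)\) be the allocation rate of regular
units of \(j\) plus \(\sum_r\rho_{jr}(\sigma)\). For every scale \(h\),
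\[
\bigl|\E_hf_j-x_j-\one\{h\le h_j\}\,\sigma_j\beta_j/h_j\bigr|\le D/h.
\]
In particular, \(\E f_j=x_j\) and \(\E_hf_j\le2x_j+D/h\).
\item[(c)] Let \(\nu(\sigma)\) be the allocation rate from a set of spare sources
of one item, with total arrival rate \(\Lambda\). Then
\(\E_h\nu\le\Lambda+D/h\) for every scale \(h\).
\item[(d)] Averaged over \(\sigma\), let \(U'\) be the buyers' utility rate at
prices \(p\). Let \(c_{\rm rej}\) be the rate of surplus \(p_j-a_{jr}\) forgone by
rejections, and \(c_{\rm sp}\) the rate of excess cost \(a_{jr}-p_j\) of
allocated spare units. Then \(U'\le U\) and
\[
(U-U')+c_{\rm rej}+c_{\rm sp}\le\LP-\OFF_D.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(T\) be a large scale. Take an optimal \(D\)-slot schedule on \([0,T]\) that
ends empty, and trace each allocated unit to its seller. Give each dyadic
interval of length \(h_j\) the sign of its number of regular sellers of \(j\), as
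above. Let \(\sigma(t)\) collect the signs of the intervals containing \(t\). It is
uniform and independent of the buyers and the spare sellers.

For each kind of allocation or rejection, take the expected number of such
events at times with \(\sigma(t)=\sigma\), and divide it by \(2^{-|J|}T\). These
rates satisfy (a), since conditioning on \(\sigma\) leaves buyer rates unchanged
and at most doubles a seller rate.

On a dyadic interval of length \(h\), the signs with \(h_j\ge h\) are constant.
On that interval, allocations of regular units of \(j\) plus rejections differ
from regular arrivals by at most \(D\). Conditioning on those signs and averaging
over the intervals gives (b). The same argument gives (c).

The schedule's expected gain per unit time is
\(U'+\sum_jL_j-c_{\rm rej}-c_{\rm sp}\). Also \(U'\le U\), because \(y^*\) maximizes
every buyer's utility. Let \(T\to\infty\) along a subsequence on which all rates
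converge. The limiting gain is at least \(\OFF_D\), which gives (d).
\end{proof}

\subsection{The policy}

Independently label each regular seller \emph{reserve} with probability
\(\sqrt\eta\), and \emph{counted} otherwise. An \emph{\(h\)-block} is a time interval
\([iKh,(i+1)Kh)\) with \(i\) an integer. Blocks of different scales are nested.

\paragraph*{Biases.}
Each \(j\in J\) has a \emph{bias} \(\theta_j(t)\) that is constant on
\(h_j\)-blocks. Let \(Q\) be the number of counted sellers of \(j\), accepted or not,
in the preceding \(h_j\)-block. For the first block, use an independent sample.
Set
\[
Y=\frac{Q-\E Q}{\eta K\beta_j},\qquad
Y'=Y\one\{|Y|\le\tfrac14\},\qquad
\theta_j=Y'-\E Y'.
\]
The biases have mean zero, lie in \([-\frac12,\frac12]\), and are independent
across items and blocks. By~\eqref{eq:beta}, \(\E Y^2\le16/A\). Also
\(\E(Y-\theta_j)^2\le16\,\E Y^4\le64(\E Y^2)^2\). Hence
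\begin{equation}
\E(Q-\E Q-\eta K\beta_j\theta_j)^2=O(Kx_jh_j/A).
\label{eq:track}
\end{equation}

Given \(\theta\), let \(\sigma\) have independent coordinates with means
\(\theta_j\), and write \(F(\theta):=\E[F(\sigma)\mid\theta]\). Unconditionally,
\(\sigma\) is uniform. Bonami's inequality~\cite[Chapter~9]{ODonnell} states that
\(\|F(\varrho\tau)\|_2\le\|F\|_{1+\varrho^2}\) for uniform signs \(\tau\) and
\(0\le\varrho\le1\). Given \(\theta\), draw \(\tau\) with means \(2\theta_j\). Then
\(F(\theta)=\E[F(\tau/2)\mid\theta]\), so Jensen's inequality gives
\begin{equation}
\|F(\theta)\|_2\le\|F\|_{5/4}\le\|F\|_{4/3}.
\label{eq:hyper}
\end{equation}

\paragraph*{Stores and trades.}
Each item has a \emph{main store} of \(C-2B\) slots and two \emph{side stores} of
\(B\) slots, one regular and one spare. The policy acts as follows.
\begin{enumerate}
\item With probability \(1-\eta\), a type-\(k\) buyer is \emph{ordinary}. It draws
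\(S\) with probability \(y^*_{kS}/\gamma_k\) and requests each item of \(S\) from its
main store.
\item Otherwise the buyer is \emph{corrective}. It draws a labelled bundle with
probability \(y_{kS}(\theta(t))/\gamma_k\) and requests each item from the side
store that matches its source. These requests must pass a screening rule, given
in Lemma~\ref{lem:side}. In both cases the buyer receives those requested items
that the stores supply.
\item A counted seller of type \((j,r)\) is rejected with probability
\(\eta\rho_{jr}(\theta(t))/((1-\sqrt\eta)z^*_{jr})\). Otherwise its unit is
bought for the main store, if there is room.
\item A reserve seller picks a uniformly random slot of the regular side store
and fills it if it is empty. Otherwise its unit is bought for the main store, if
there is room.
\item A spare seller picks a uniformly random slot of the spare side store. It
fills the slot if the slot is empty and its excess cost is at most the slot's
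\emph{threshold}.
\end{enumerate}
Let \(\bar c_j\) be the average excess cost of the spare units of \(j\) in the
response flows. If there are none, the spare store is unused. The initial
threshold is \(2\bar c_j\). A slot emptied by a request whose source has excess
cost \(c'\) receives threshold \(\max\{c',2\bar c_j\}\).

\subsection{The side stores}

\begin{lemma}[Screening]
\label{lem:side}
Suppose a side store has finitely many kinds \(\kappa\) of requests. Given the
biases, they arrive as independent Poisson processes with intensities
\(\eta\nu_\kappa(\theta(t))\), where \(\nu_\kappa\ge0\). Let
\(\bar\nu\ge\E\sum_\kappa\nu_\kappa>0\), let \(s_\kappa\ge\bar\nu\), and put
\(\mathcal K_h=\{\kappa:s_\kappa\le1/h\}\). Assume that:
\begin{enumerate}
\item[(i)] \(\E_h\sum_{\kappa\in\mathcal K_h}\nu_\kappa\le3D/h\) for every scale \(h\);
\item[(ii)] a slot emptied by kind \(\kappa\) is refilled after an independent
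exponential time of rate at least \(\sqrt\eta\,s_\kappa/B\).
\end{enumerate}
For any weights \(\omega_\kappa>0\), there is a screening rule, depending only on
\(\kappa\) and \(\theta(t)\), under which unserved requests carry an \(O(C^{-2})\)
fraction of the long-run weight.
\end{lemma}

\begin{proof}
Normalize so that \(\E\sum_\kappa\omega_\kappa\nu_\kappa=1\). For each scale
\(h\le1/\bar\nu\), put
\[
\psi_h:=\E_h\sum_{\kappa\in\mathcal K_h}\omega_\kappa\nu_\kappa,\qquad
\varepsilon_h:=C^{-2}(\bar\nu h)^{1/12},\qquad
\alpha_h:=\varepsilon_h^{-3}\sqrt{3D\bar\nu h}.
\]
Refuse a request if \(h\psi_h(\theta)>\omega_\kappa\alpha_h\) for some \(h\) with
\(\kappa\in\mathcal K_h\). Let \(\tilde\nu_\kappa(\theta)\) equal
\(\nu_\kappa(\theta)\) if the request passes, and zero otherwise. Fix the biases
with \(h_j\ge h\) and average over the others. The rule and (i) give
\begin{equation}
\E\Bigl[\sum_{\kappa\in\mathcal K_h}\tilde\nu_\kappa(\theta)\Bigm|
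(\theta_j)_{h_j\ge h}\Bigr]\le\frac{\min\{3D,\alpha_h\}}{h}.
\label{eq:passed}
\end{equation}
Since \(\alpha_h=C^6\sqrt{3D}(\bar\nu h)^{1/4}\), we have
\(\sum_h\min\{3D,\alpha_h\}=O(D\log C)\).

\paragraph*{Little weight is refused.}
Give \((\theta,\sigma,\kappa)\) the weight \(\omega_\kappa\nu_\kappa(\sigma)\).
Fix \(h\), restrict to \(\kappa\in\mathcal K_h\), and consider the events
\[
\omega_\kappa<\frac{\varepsilon_h}{\bar\nu},\qquad
\omega_\kappa<\frac{\varepsilon_hh\,\psi_h(\sigma)}{3D},\qquad
\psi_h(\theta)>\frac{\psi_h(\sigma)^{1/2}}{\varepsilon_h^2}.
\]
The first has weight at most \(\varepsilon_h\) by the choice of \(\bar\nu\). So
does the second, by (i) and \(\E\psi_h\le1\). By Cauchy--Schwarz
and~\eqref{eq:hyper}, the third has weight at most
\[
\varepsilon_h\,\E\bigl[\psi_h(\sigma)^{3/4}\psi_h(\theta)^{1/2}\bigr]
\le\varepsilon_h\,\|\psi_h^{3/4}\|_{4/3}\,\|\psi_h(\theta)^{1/2}\|_2
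\le\varepsilon_h.
\]
Outside these events,
\[
h\psi_h(\theta)\le\varepsilon_h^{-5/2}\sqrt{3Dh\,\omega_\kappa}
\le\omega_\kappa\alpha_h.
\]
The refused weight is therefore at most \(3\sum_h\varepsilon_h=O(C^{-2})\).

\paragraph*{The store is rarely empty.}
We may ignore the initial filling of the slots, which ends in finite expected
time. Let every request that passes occupy a fictitious server for an
exponential time of rate \(\sqrt\eta\,s_\kappa/B\). By (ii), we can couple these
times so that the number \(X\) of busy servers at time \(t\) is at least the number
of empty slots. Given all biases, \(X\) is Poisson with mean
\[
\Xi=\eta\int_0^t\sum_\kappa\tilde\nu_\kappa(\theta(u))\,
e^{-\sqrt\eta\,s_\kappa(t-u)/B}\,du.
\]
We claim that, for any \(i\ge1\) and any times \(u_1,\dots,u_i\),
\begin{equation}
\E[\Xi\mid\theta(u_1),\dots,\theta(u_i)]\le iW,
\qquad\text{where }W=O(\sqrt\eta\,BD\log C).
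\label{eq:moment}
\end{equation}
Let \(h(\kappa)\) be the largest scale at most \(1/s_\kappa\). For \(u\) different
from the given times, let \(h(u)\) be the smallest scale \(h\) for which \(u\) shares
an \(h\)-block with one of them. Assign the pair \((u,\kappa)\) to
\(h=\min\{h(u),h(\kappa)\}\). Then \(\kappa\in\mathcal K_h\), and the biases
\(\theta_j(u)\) with \(h_j<h\) are independent of the conditioning. For each \(u\),
the bound~\eqref{eq:passed} thus applies to the kinds assigned to \(h\).

The times with \(h(u)=h\) have measure at most \(iKh\). If \(h(\kappa)=h\), the
exponential factor is at most \(e^{-\sqrt\eta(t-u)/(2hB)}\), whose integral is at
most \(2hB/\sqrt\eta\). The left side of~\eqref{eq:moment} is therefore at most
\[
\eta\,(iK+2B/\sqrt\eta)\sum_h\min\{3D,\alpha_h\}.
\]
This proves the claim, as \(K\le B\).

Write \(\Xi^i\) as an \(i\)-fold integral and apply~\eqref{eq:moment} to one
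variable at a time. This gives \(\E[\Xi^i\mid\theta(t)]\le i!\,W^i\). These are
the conditional factorial moments of \(X\). Taking \(i=48\),
\[
\Pr[X\ge B\mid\theta(t)]=O\bigl((\sqrt\eta\,D\log C)^{48}\bigr)=O(C^{-2}).
\]
The weighted arrival intensity at time \(t\) depends only on \(\theta(t)\), so the
weight that finds the store empty is also an \(O(C^{-2})\) fraction.
\end{proof}

We apply the lemma with a kind being a buyer type together with a labelled
bundle. For the regular store of \(j\), take \(\bar\nu=s_\kappa=x_j\).
Lemma~\ref{lem:response}(b) gives (i), and each slot sees reserve sellers at rate
\(\sqrt\eta\,x_j/B\).

For the spare store, take \(\bar\nu=\E\sum_\kappa\nu_\kappa\). Let \(s_\kappa\) be
twice the rate of spare sellers within the threshold set by \(\kappa\). At least
half of the spare units have excess cost at most \(2\bar c_j\), so
Lemma~\ref{lem:response}(c) with \(h\to\infty\) gives \(s_\kappa\ge\bar\nu\). The
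sets of eligible sellers are nested, so the sources in \(\mathcal K_h\) have total
rate at most \(1/(2h)\), and (i) follows from the same lemma. The refill rate is
\(s_\kappa/(2B)\).

Reserve and spare sellers do not affect the biases, so (ii) holds for both
stores. Call \((w_j-p_j)^+\) the \emph{margin} of a request. Let \(\omega_\kappa\)
be one plus the ratio of the margin to the store's average margin, reading
\(0/0\) as zero. Each side store then serves all but an \(O(C^{-2})\) fraction of
its requests, both by number and by margin.

\subsection{The main stores}

\begin{lemma}[Halved boundary probabilities]
\label{lem:main}
For \(j\in J\), the long-run expected fractions of time during which the main
store is empty, and during which it is full, are each at most
\[
\pi_j:=\frac{1+O(1/A+A\chi_j)}{2C}.
\]
\end{lemma}

\begin{proof}
Write \(x=x_j\), \(t_i=iKh_j\), and \(n=Kxh_j\), so that \(1\le n\le C^{0.6}\). Let
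\(N_i\) be the combined stock of the main and regular side stores at \(t_i\). We
count the following events for item \(j\) in \([t_i,t_{i+1})\):
\begin{itemize}
\item \(Q_i\) regular sellers and \(V_i\) ordinary requests;
\item \(R_i\) requests to the regular side store and random rejections in step~3,
counted together;
\item \(E_i\) requests lost to an empty main store, and \(F_i\) sellers lost to a
full one;
\item \(d_i\) unserved requests to the regular side store.
\end{itemize}
Then \(N_{i+1}=N_i+Q_i-V_i-R_i+E_i-F_i+d_i\). A bar denotes the expectation
averaged over the first \(I\) blocks. We omit terms that vanish as \(I\to\infty\).

\paragraph*{Subtracting the scheduled corrections.}
Put \(f^h(t)=(\E_hf_j)(\theta(t))\) and \(\delta^h=f^h-f^{2h}\). The process
\(\delta^h\) is constant on \(h\)-blocks, has mean zero given the biases of larger
scales, and vanishes unless \(h\) is active. By Lemma~\ref{lem:response}(b),
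\begin{equation}
\bigl|\eta Kh\,\delta^h-\one\{h=h_j\}\,\eta K\beta_j\theta_j\bigr|\le2\eta KD
\qquad(h\ge h_j).
\label{eq:delta}
\end{equation}
Let \(H\) be the smallest scale at least \(C^2h_j\), so that
\(|f^{2H}-x|\le Dx/C^2\). Define
\[
P_i:=\eta\sum_{h_j\le h\le H}\delta^h(t_i)\cdot
(\text{time from \(t_i\) to the end of its \(h\)-block}).
\]
By~\eqref{eq:beta} and~\eqref{eq:delta},
\(|P_i|\le\eta K(\beta_j+O(D\log C))\le\sqrt C\). Let \(\Delta_i\) be the sum of
\(\eta Kh\,\delta^h(t_{i+1})\) over those \(h\in[h_j,H]\) for which an \(h\)-block
starts at \(t_{i+1}\). Then
\[
P_{i+1}=P_i-\eta Kh_j\bigl(f^{h_j}(t_i)-f^{2H}(t_i)\bigr)+\Delta_i.
\]
For \(Z_i:=N_i-P_i-C/2\), we obtain
\begin{equation}
Z_{i+1}=Z_i+\xi_i+E_i-F_i+d_i',
\label{eq:recursion}
\end{equation}
where \(d_i':=d_i+\eta Kh_j(x-f^{2H}(t_i))\) and
\[
\xi_i:=(Q_i-n-\Delta_i)-\bigl(R_i-\eta Kh_jf^{h_j}(t_i)\bigr)
-\bigl(V_i-(1-\eta)n\bigr).
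\]
Lemma~\ref{lem:side} and the choice of \(H\) give \(\overline{|d'|}=O(nD/C^2)\).

Condition on the history of item \(j\) and of all biases before \(t_i\), and on the
biases at \(t_i\) of scales at least \(h_j\). Sellers of other items enter this
information only through those biases. It determines \(Z_i\), and each of the
three terms of \(\xi_i\) has conditional mean zero. Thus \(\E[Z_i\xi_i]=0\).

\paragraph*{Only ordinary demand fluctuates.}
The last term of \(\xi_i\) is independent of the others and has variance at most
\(n\). In the first term, reserve sellers contribute variance \(\sqrt\eta\,n\).
By~\eqref{eq:track}, the centered number of counted sellers differs from
\(\eta K\beta_j\theta_j(t_{i+1})\) by \(O(n/A)\) in second moment. The rest of
\(\Delta_i\) is a sum of orthogonal terms bounded by~\eqref{eq:delta}, and scale
\(h\) occurs in a fraction \(h_j/h\) of the blocks. Its average second moment is at
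most
\[
\sum_{\text{active }h\ge h_j}(2\eta KD)^2\,\frac{h_j}{h}
=4An\sum_{\text{active }h\ge h_j}\frac{D^2}{xh}\le4An\chi_j.
\]

Given the biases during the block, \(R_i\) is Poisson with mean
\(\eta\int_{t_i}^{t_{i+1}}f_j(\theta(t))\,dt\). The values of \(\delta^h\) for
different scales or different \(h\)-blocks are orthogonal. The middle term of
\(\xi_i\) therefore has second moment
\[
\eta n+\eta^2\sum_{\text{active }h<h_j}\frac{h_j}{h}(Kh)^2\,\E(\delta^h)^2.
\]
For these scales \(xh<D\), so \(\E_hf_j\) has mean \(x\) and lies in \([0,3D/h]\).
By~\eqref{eq:hyper},
\[
\E(\delta^h)^2\le\E(f^h)^2\le\|\E_hf_j\|_{4/3}^2\le x^{3/2}(3D/h)^{1/2}.
\]
The middle term thus contributes at most \(\eta n+\sqrt3\,An\chi_j\). Since
\(\sqrt\eta=O(1/A)\),
\begin{equation}
\overline{\xi^2}\le n\bigl(1+O(1/A+A\chi_j)\bigr).
\label{eq:variance}
\end{equation}

\paragraph*{From variance to lost trades.}
By~\eqref{eq:recursion},
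\[
(Z_i+\xi_i)^2\ge Z_{i+1}^2+2Z_{i+1}(F_i-E_i-d_i').
\]
Suppose \(Q_i,V_i\le C^{2/3}\). Then \(F_i>0\) forces
\(Z_{i+1}\ge C/2-O(C^{2/3})\), and \(E_i>0\) forces
\(Z_{i+1}\le-C/2+O(C^{2/3})\). The remaining outcomes contribute \(O(1/C)\) in
expectation, by Poisson tail bounds, \(|Z_i|\le C\), and
\(E_i+F_i\le Q_i+V_i\). Taking expectations and telescoping gives
\[
\bigl(C-O(C^{2/3})\bigr)(\overline E+\overline F)\le\overline{\xi^2}+O(nD/C).
\]
Averaging~\eqref{eq:recursion} gives
\(|\overline E-\overline F|\le\overline{|d'|}\). With~\eqref{eq:variance}, both
\(\overline E\) and \(\overline F\) are at most \(n(1+O(1/A+A\chi_j))/(2C)\).

While the main store is empty, requests are lost at rate \((1-\eta)x\). While it
is full, sellers are lost at rate at least \((1-\sqrt\eta-2\eta)x\). Dividing by
these rates and by the block length \(n/x\) proves the lemma.
\end{proof}

\subsection{The welfare guarantee}

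\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We add utilities and surpluses at the prices \(p\), bounding the value of a
partly served bundle by its supporting clause. Items outside \(J\) have
\(U_j=L_j=0\).

Ordinary buyers and regular sellers form constant-rate Poisson streams, so they
see time averages. Ordinary buyers contribute at least
\((1-\eta)\sum_{j\in J}(1-\pi_j)U_j\). Regular sellers contribute at least
\(\sum_{j\in J}(1-\pi_j)L_j-\eta c_{\rm rej}\).

A buyer's margins sum to at most its maximum utility, so corrective buyers
contribute at least \(\eta U'-O(C^{-2})U\). After the initial filling, each spare
purchase replaces a served request and has excess cost at most
\(c'+2\bar c_j\). Spare sellers therefore contribute at least
\(-3\eta c_{\rm sp}\).

Lemma~\ref{lem:response}(d), Lemma~\ref{lem:main}, and~\eqref{eq:offset} now give
\[
\ON_C\ge\left(1-\frac{1+O(1/A)}{2C}\right)\LP-3\eta(\LP-\OFF_D).
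\]
For large \(C\), the right side increases with \(\LP\), and \(\LP\ge\OFF_D\).
Replacing \(\LP\) by \(\OFF_D\) and using \(1/A=O(\sqrt{D/\log C})\) completes the
proof.
\end{proof}

\section{Benchmarks: comparison and open directions}
\label{sec:open}

The table summarizes the worst-case loss in XOS markets.
\begin{center}
\begin{tabular}{lcc}
Prophet's storage & Lower bound & Upper bound\\
\hline
\(D=1\) & \(1/(7C)\) & \((1+o(1))/(2C)\)\\
\(D\to\infty\), \(D=o(\log C)\) & \((1-o(1))/(2C)\) & \((1+o(1))/(2C)\)\\
\(D=C\) & \(1/(2C+5)\) & \(1/(C+1)\) \cite{Cohen}\\
Unlimited & \(1/(C+1)\) \cite{Cohen} & \(1/(C+1)\) \cite{Cohen}
\end{tabular}
\end{center}
To first order, restricting the prophet to \(C\) slots can improve Cohen's
guarantee by no more than doubling the online storage would.

\paragraph*{Open directions.}
First, the leading constant for \(D=C\) lies between \(1/2\) and \(1\), and we have
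not determined it. The restriction \(D=o(\log C)\) in our sharp bound comes from
the choice of time scales in~\eqref{eq:offset}.

Second, the exact constant for each fixed \(D\) is open. For \(D=1\), it lies
between \((1-1/e)^2/2\) and \(1/2\).

Finally, our hard markets have very many items and use maxima over partitions.
We do not know whether submodular or unit-demand buyers can force a loss of
order \(1/C\) against a prophet with bounded storage.

\end{document}
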